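# The Value of Signal Space Alignment for the Restricted Gaussian Y-Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian Y-channel, three users exchange six private messages through a relay. Chaaban and Sezgin approached its capacity region within a constant gap by aligning lattice codes at the relay, using exact knowledge of the channel gains. We determine how much of their region survives when the users know the gains only to finite precision. We assume non-adaptive encoders and gains that vary independently from symbol to symbol and are known to the relay and the decoders. For this model, the generalized degrees of freedom region is found for all positive SNR exponents. It always contains 4/5 of the region with exact knowledge, and the factor 4/5 is sharp. If two links have the same exponent and the third is weaker, a loss persists whenever the variance of the gain uncertainty decays with a smaller exponent than the inverse of the largest SNR.

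## I. Introduction

In the two-way relay channel [1], each user can cancel its own signal. With reciprocal gains and equal powers, no degrees of freedom are lost even if the relay only amplifies. The Y-channel [2] has three users, each with a message for each of the other two, so every user also faces interference that it does not know. Its single-antenna sum-capacity was approximated in [3], and its multiple-antenna degrees of freedom region was found in [4].

Chaaban and Sezgin [5], [6] obtained the capacity region of the single-antenna Gaussian Y-channel (GYC) within 7/6 bit per dimension. Their users scale nested lattices by ratios of channel gains, so that the relay can decode one sum of codewords after another. This raises the question whether a different code could achieve a constant gap without exact channel state information at the transmitters (CSIT).

Lattice decoding is known to be sensitive to gain errors [7], but this does not bound other codes. Converses under finite precision CSIT come from the aligned images method of Davoodi and Jafar [8], [9]. The closest results are those of Chan and Jafar [10], who showed that structured codes lose their advantage in the Z-channel with secrecy, and of Wang and Jafar [11] on multi-hop interference channels. We know of no such result for multi-way relaying.

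In this paper, we find the generalized degrees of freedom (GDoF) region of the GYC under finite precision CSIT. The gains are independent over time and known to the relay and the decoders. The encoders are restricted, meaning that they do not use their received signals, as in the scheme of [5]. For SNR exponents $a\ge b\ge c>0$, the region of [5] is retained if and only if $b=c$ or $a\ge b+\max\{c,b-c\}$. In all other cases the gap grows like $\log\mathrm{SNR}$ for every code.

The converse combines the basic observation of [8], that distant codewords align for few channel gains, with a conditionally independent copy as in [12]. The scheme combines real-coefficient constellations, in the spirit of [13], with Ruzsa's covering argument [14].

Section II gives the model and Section III a toy example. The outer bound is derived in Section IV and is achieved in Section V. Section VI concludes the paper.

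## II. System Model

User $U_j$ has an independent uniform message $M_{jk}$ for each other user $U_k$. Its pair of outgoing messages is denoted $M_j$. Let $\bar P=\sqrt P$ and $(\alpha_1,\alpha_2,\alpha_3)=(a,b,c)$, where $a\ge b\ge c>0$. At time $i=1,\dots,n$,

$$Y_{ri}=\sum_{j=1}^3 g_{ji}X_{ji}+Z_{ri},\qquad Y_{ji}=\bar P^{\alpha_j}g_{ji}X_{ri}+Z_{ji},$$

with independent $\mathcal N(0,1)$ noises. The average power is at most $P^{\alpha_j}$ for $U_j$ and at most 1 for the relay. Up to scaling, this is the reciprocal channel of [5].

The gains are

$$g_{ji}=1+\bar P^{-\beta}\theta_{ji},$$

where the $\theta_{ji}$ are i.i.d. with a fixed bounded density on $[0,1]$. Finite precision CSIT corresponds to $\beta=0$, and the constant channel of [5] to $\beta=\infty$.

The collection $G$ of all gains is known to the relay and the decoders. The codeword $X_j^n$ is a function of $M_j$ alone. The relay input $X_{ri}$ is a function of $(Y_r^{i-1},G)$, and $U_j$ decodes from $(Y_j^n,M_j,G)$. The GDoF region $\mathcal D_\beta$ is the closure of the set of limits

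$$\mathbf d=(d_{12},d_{13},d_{21},d_{23},d_{31},d_{32})=\lim_{P\to\infty}\mathbf R(P)/\log\bar P$$

of achievable rate tuples. Logarithms are to base 2.

Let $r_j=\sum_kd_{jk}$ and $q_j=\sum_kd_{kj}$ be the totals sent and received by $U_j$. By [5, Corollary 1] and the outer bound in [6], $\mathcal D_\infty$ is the set of $\mathbf d\ge0$ satisfying

$$\begin{aligned}
r_3&\le c,& r_1+\max\{d_{23},d_{32}\}&\le b,& d_{12}+r_3&\le a,\\
q_3&\le c,& q_1+\max\{d_{23},d_{32}\}&\le b,& d_{21}+q_3&\le a.
\end{aligned}\tag{1}$$

We use the abbreviations

$$\kappa=\frac bc-1,\qquad \Delta=r_1+r_2+r_3-a,\qquad \underline d=\min\{d_{12},d_{21}\},$$

$$\delta_u=r_2+r_3-b,\qquad \delta_d=q_2+q_3-b,\qquad \mu=\max\{0,\delta_u,\delta_d,\Delta-\underline d\}.$$

Thus $\Delta$ is the amount by which the traffic exceeds the signal space of the relay. Rearranging (1) gives

$$\delta_u,\delta_d\le\min\{d_{23},d_{32}\},\quad \Delta-r_2\le\min\{d_{13},d_{31}\},\quad \Delta-\underline d\le\min\{r_3,q_3\}.\tag{2}$$

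In particular, $\mu\le r_3\le c$.

## III. Loss of Alignment: A Toy Example

This section is informal. Let $(a,b,c)=(2,2,1)$, so that the relay has two signal levels and $U_3$ reaches only the lower one. Take $\mathbf d=(d,0,d,d,0,d)$.

With exact gains, $U_1$ and $U_2$ align their signals on the upper level, while $U_2$ and $U_3$ use the lower level. The relay decodes both sums, which gives $d=1$.

With uncertain gains, the upper sum is no longer a lattice point, and it spills into the lower level. Two simple modes remain:

- $U_1$ and $U_2$ exchange two units in each direction, while $U_3$ is silent.
- $U_2$ and $U_3$ exchange one unit on the lower level. The upper level carries one uni-directional signal, which the relay decodes and removes.

Using the first mode for 1/5 of the time gives $d_{23}=d_{32}=4/5$ and $d_{12}=d_{21}=\frac15\cdot2+\frac45\cdot\frac12=\frac45$. The next section proves that no code does better.

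## IV. The GYC: An Outer Bound

Fix $0\le\beta<\infty$ and codes achieving $\mathbf d$. In this section, information quantities are conditioned on $G$ and divided by $n\log\bar P$, unless they are given in bits. The signs $\lesssim$ and $\approx$ hide terms that vanish as $n\to\infty$ and then $P\to\infty$.

Write $Y=Y_r^n$ and $V=(M_{13},M_{23})$. By Fano's inequality and data processing, $(Y,M_k)$ *determines* the messages intended for $U_k$, in the sense that their conditional entropy is $\approx0$.

### A. Genie-aided bounds

The bounds (1) remain valid by the argument of [3], [6]. The two-term bounds are cut-set bounds. Each three-term bound concerns an acyclic triple of messages. Given the other three messages, the triple can be decoded successively from $Y$, and also from the outputs of its destinations. Its total GDoF is therefore at most the largest exponent among its senders, and at most the largest among its destinations.

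To go further, define

$$\phi=I(M_3;Y|V),\qquad \nu=I(M_{32};Y|V)\le\phi,$$

$$e_0=H(M_{12},M_{21}|Y,V,M_3),\qquad e_1=H(M_{12},M_{21},M_{31}|Y,V,M_{32}).$$

Since $Y$ carries at most $a$ GDoF, $\Delta\lesssim H(M_1,M_2,M_3|Y)$. Expanding this entropy, starting with $M_3$ and then $V$, gives

$$\Delta\lesssim r_3+e_0.\tag{3}$$

Next, $H(V|Y)\approx I(V;M_3|Y)\le\phi$. Given $(Y,V)$, either of $M_{12}$ and $M_{21}$ determines all the messages. Hence

$$\Delta\lesssim\phi+\underline d,\qquad \delta_u\lesssim H(M_2,M_3|Y,M_1)\lesssim H(V|Y)\lesssim\phi.$$

For the downlink, let $\hat Y=(Y_2^n,Y_3^n)$, which carries at most $b$ GDoF. Fano's inequality, data processing and the independence of the messages give

$$q_2\lesssim I(M_{12},M_{21},M_{32};\hat Y|V)\le\nu+I(M_{12},M_{21};\hat Y|V,M_3),$$

$$q_3\lesssim I(V;\hat Y|M_3).$$

Adding these yields $\delta_d\lesssim\nu$. We have thus shown that

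$$\mu\lesssim\phi.\tag{4}$$

Finally, expanding $H(M_1,M_2,M_3|Y)$, starting with $V$ and then $M_{32}$, gives

$$\Delta\lesssim q_3+(d_{32}-\nu)+e_1\lesssim b-d_{12}+e_1.\tag{5}$$

### B. Locating the overlap

The quantities $e_0$ and $e_1$ measure how much the codebooks overlap at the relay. We now show that, without exact CSIT, an overlap occupies the lowest signal levels.

For a random sequence $\ell^n$, write $\langle\ell\rangle=\frac1n\sum_i\mathbb E\ell_i$. We say that a sequence $W^n$ *has level* $\ell$ if $\langle W^2P^{-\ell}\rangle=O(1)$, uniformly in $n$ and $P$. If $\ell^n$ is a function of $T$, then rescaling and the Gaussian maximum entropy bound give $h(W^n|T)\lesssim\langle\ell\rangle$.

**Lemma 1.** *Split the six messages into two groups $A$ and $B$. There exists $A'$ such that $(A',B)$ has the law of $(A,B)$, the triple $(A,A',B)$ is independent of the gains and noises, and the following holds.*

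*Let $X_j'$ be the codewords for $(A',B)$, and let $D_j=X_j-X_j'$. There are functions $u_i\ge0$ of $(A,A',B)$ such that, with $v_i=(u_i-\beta)^+$ and $T=(A',B,u^n)$,*

1. *each $D_j$ has level $u$, and $\sum_jg_jD_j$ has level $v$;*
2. *$\langle(u-b)^+\rangle\approx0$ and $H(u^n)\approx0$;*
3. *$H(A|T)\gtrsim H(A|Y,B)+\langle v\rangle$.*

*Proof.* Send the codewords for $(A,B)$ over an independent copy of the uplink, with gains $G'$ and output $Y'$. Draw $A'$ from the conditional law of $A$ given $(Y',B,G')$, conditionally independently of $A$.

Then $(A',B,G',Y')$ has the law of $(A,B,G',Y')$. In particular, $(A',B)$ is independent of $G'$, and

$$N_i=\sum_jg'_{ji}D_{ji}\tag{6}$$

is a difference of two standard Gaussian variables. Thus $\mathbb EN_i^2\le4$.

Let $\bar P^{u_i}$ be the least power of 2 that is at least $\max\{1,|D_{2i}|,|D_{3i}|\}$. By (6), $|D_{1i}|\le|N_i|+4\bar P^{u_i}$, and

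$$\Big|\sum_jg_{ji}D_{ji}\Big|\le|N_i|+\bar P^{-\beta}\sum_j|D_{ji}|\le2|N_i|+6\bar P^{v_i}.$$

This proves part 1.

The power constraints give $\langle P^{u-b}\rangle=O(1)$, so $\langle(u-b)^+\rangle=O(1/\log P)$. The nonnegative integers $u_i\log\bar P$ have average mean $O(\log P)$. Their joint entropy is therefore $O(n\log\log P)$ bits. This proves part 2.

For part 3, we have

$$H(A|A',B)=I(A,A',B;G')+H(A|A',B,G').\tag{7}$$

The last term is at least $H(A|A',B,G',Y')=H(A|Y,B)$. Since the gains are independent over time, the first term is at least $\sum_iI(\boldsymbol\theta_i';\mathbf D_i)$, where boldface collects the three users.

Condition on $\mathbf D_i$. If $v_i>0$, then $|D_{ji}|>\bar P^{u_i}/2$ for some $j\in\{2,3\}$. By (6), the other two coordinates of $\boldsymbol\theta_i'$ then determine $\theta'_{ji}$ up to an error of at most $2|N_i|\bar P^{-v_i}$. Each coordinate lies in $[0,1]$ and so has nonpositive differential entropy, which also covers the case $v_i=0$. The maximum entropy bound and Jensen's inequality now give, in bits,

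$$h(\boldsymbol\theta_i'|\mathbf D_i)\le-\mathbb E[v_i]\log\bar P+O(1).$$

Since the density is bounded, $h(\boldsymbol\theta_i')\ge-O(1)$. Hence the first term on the right of (7) is $\gtrsim\langle v\rangle$. Conditioning further on $u^n$ costs at most $H(u^n)\approx0$. ∎

### C. Combining the bounds

For $\tau=0$, apply Lemma 1 with $A=(M_{12},M_{21})$. For $\tau=1$, apply it with $A=(M_{12},M_{21},M_{31})$. In both cases $H(A|Y,B)=e_\tau$, and $T$ contains $V$.

*1) Room for the signal of $U_3$:* The variables $(Y,M_2,M_{13})$ determine $(M_{12},M_3)$. Since $M_2$ is independent of the other messages, so do $(g_1X_1+g_3X_3+Z_r,M_{13})$.

Replace $M_3$ by a fresh copy $\tilde M_3$, independent of everything else, and let $\tilde Y=g_1X_1+g_3\tilde X_3+Z_r$. The joint law used in the preceding statement is unchanged. Therefore

$$H(M_{12}|T)+r_3\lesssim I(M_{12},\tilde M_3;\tilde Y|T)\lesssim\langle\max\{u,c\}\rangle,\tag{8}$$

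because $\tilde Y-g_1X_1'$ has level $\max\{u,c\}$. Exchanging the roles of $U_1$ and $U_2$ gives the same bound for $H(M_{21}|T)$.

Moreover, $(Y,T,M_{21})$ determines $A$, and $Y-\sum_jg_jX_j'$ has level $v$. Thus $H(A|T,M_{21})\lesssim\langle v\rangle$. Part 3 of Lemma 1 and (8) now give

$$e_\tau+r_3\lesssim\langle\max\{u,c\}\rangle.\tag{9}$$

Using instead $H(A|T)\lesssim H(M_{12}|T)+H(M_{21}|T)+\tau d_{31}$, we obtain

$$e_\tau+2r_3-\tau d_{31}\lesssim\langle2\max\{u,c\}-v\rangle.\tag{10}$$

*2) Masking of the signal of $U_3$:* Let $\tau=0$. Since $M_3$ is independent of $(A',V)$,

$$\phi\le I(M_3;Y,u^n|A',V)\lesssim h(Y|A',V,u^n)-h(Y|T).$$

The first entropy is $\lesssim\langle\max\{v,c\}\rangle$, as we see by subtracting $g_1X_1'+g_2X_2'$ from $Y$. The second satisfies

$$h(Y|T)\approx I(A;Y|T)\ge H(A|T)-e_0\gtrsim\langle v\rangle.$$

Consequently,

$$\phi\lesssim\langle(c-v)^+\rangle.\tag{11}$$

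*3) Eliminating the levels:* For $x\ge0$, define

$$\psi(x)=(1+\kappa)\max\{x,c\}-\kappa x=\max\{b-\kappa x,x\}\le b+(x-b)^+.$$

By Lemma 1, both $\langle\psi(u)\rangle$ and $\langle\psi(v)\rangle$ are $\lesssim b$.

Let $\beta=0$, so that $v=u$. If $\kappa\ge1$, take $\tau=0$ and add $\kappa-1$ times (11) to (10). If $\kappa<1$, combine (9) and (10) with weights $1-\kappa$ and $\kappa$. The right side is $\langle\psi(u)\rangle$ in both cases, so

$$\begin{aligned}
e_0+2r_3+(\kappa-1)\phi&\lesssim b&&(\kappa\ge1),\\
e_\tau+(1+\kappa)r_3-\tau\kappa d_{31}&\lesssim b&&(\kappa<1,\ \tau=0,1).
\end{aligned}$$

For general $\beta$, take $\tau=0$ and add $1+\kappa$ times (11) to (9). Since $\max\{u,c\}\le\max\{\beta,c\}+v$,

$$e_0+r_3+(1+\kappa)\phi\lesssim\max\{\beta,c\}+\langle\psi(v)\rangle.$$

Substituting (3)–(5) in these inequalities proves the following outer bound.

**Theorem 1.** *For the restricted GYC of Section II, every $\mathbf d\in\mathcal D_\beta$ satisfies (1) and*

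$$\Delta+(1+\kappa)\mu\le b+\max\{\beta,c\}.\tag{12}$$

*If $\beta=0$ and $b\ge2c$, it also satisfies*

$$\Delta+r_3+(\kappa-1)\mu\le b.\tag{13}$$

*If $\beta=0$ and $b<2c$, it also satisfies*

$$\Delta+\kappa r_3\le b,\tag{14}$$

$$\Delta+d_{12}+d_{31}+(1+\kappa)d_{32}\le2b.\tag{15}$$

## V. The GYC: An Achievable Scheme

We now show that Theorem 1 is tight for $\beta=0$. The users make no attempt to align. The relay describes its observation modulo the interference of each user.

### A. Codes with random coefficients

Each message is split into finitely many *streams*. A stream $\gamma$ sent by $U_j$ has a GDoF $\rho_\gamma$ and a piecewise constant level profile $\ell_\gamma:[0,1]\to[0,\alpha_j]$. For a set $S$ of streams, let $\rho(S)=\sum_{\gamma\in S}\rho_\gamma$, and define

$$\xi(S)=\max_{R\subseteq S}\Big[\rho(R)-\int_0^1\max_{\gamma\in R}\ell_\gamma\Big],\qquad f(S)=\rho(S)-\xi(S).$$

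The empty set contributes 0. We call $\xi(S)$ the *excess* of $S$.

Use frames of $L$ channel uses, and let $Q=\lfloor\bar P^{1/L}\rfloor$ and $n_\gamma=\lceil L^2\rho_\gamma\rceil$. In each frame, stream $\gamma$ has an independent uniform symbol $x_\gamma\in\{1,\dots,Q\}^{n_\gamma}$. At use $i$, it adds

$$\eta\,\bar P^{\ell_\gamma(i/L)}Q^{-1}\,\omega_{\gamma i}^{\mathsf T}x_\gamma$$

to the signal of its sender. Here $\eta=1/\sum_\gamma n_\gamma$, which ensures the power constraints. The vectors $\omega_{\gamma i}$ are independent and uniform on $[0,1]^{n_\gamma}$. They are drawn afresh in each frame and are known to all nodes.

Let $\bar Y\in\mathbb Z^L$ be the frame received by the relay, rounded down. In this section, entropies are conditioned on the gains and the vectors $\omega_{\gamma i}$, and are divided by $L\log\bar P$. The signs $\lesssim$ and $\approx$ hide $O(1/L)$ and terms that vanish as $P\to\infty$ for fixed $L$.

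**Lemma 2.** *For each set $S$ of streams, the relay can compute from $\bar Y$ an index $J_S$ such that, for every set $S'$ of streams,*

$$H(J_S|x_{S^c})\approx0,\qquad H(J_S|x_{(S')^c})\gtrsim f(S')-f(S).$$

*Proof.* We first show that

$$H(\bar Y|x_{(S')^c})\gtrsim f(S').\tag{16}$$

Draw $x_{S'}$ twice independently, keeping everything else the same. The two draws differ in exactly the streams $R\subseteq S'$ with probability at most $\prod_{\gamma\in S'\setminus R}Q^{-n_\gamma}$.

Fix such draws and the gains, with $R\neq\emptyset$. At use $i$, choose a stream of highest level in $R$ and a coordinate in which its symbols differ. The corresponding coefficient is uniform, and the gains are at least 1. So the rounded outputs agree with probability at most $(2Q/\eta)\bar P^{-\max_R\ell_\gamma(i/L)}$. These events are independent over $i$.

Summing over $R$ and using $Q^L\le\bar P$, the collision probability has exponent $\gtrsim f(S')$. Jensen's inequality gives (16).

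Next, let $\Psi x_S$ be the contribution of $S$ to the received frame. Define the finite symmetric set

$$\mathcal B=\{z\in\mathbb Z^L:\|z-\Psi x\|_\infty\le2\text{ for some integer vector }x\text{ with }\|x\|_\infty\le Q\}.$$

For each $R\subseteq S$, this set is covered by $\prod_{\gamma\in S\setminus R}(2Q+1)^{n_\gamma}$ boxes whose $i$-th side is $O(\bar P^{\max_R\ell_\gamma(i/L)})$. Hence the normalized logarithm of $|\mathcal B|$ is $\lesssim f(S)$.

Write $m\mathcal B$ for the $m$-fold sumset. An integer vector with $\|x\|_\infty\le4Q$ can be written as $Qk+x'$, with integer vectors satisfying $\|k\|_\infty\le4$ and $\|x'\|_\infty\le Q$. Thus every element of $4\mathcal B$ equals $\lfloor Q\Psi k\rfloor+\lfloor\Psi x'\rfloor$ plus an integer vector of sup-norm at most 10. Since $\lfloor\Psi x'\rfloor\in\mathcal B$, we get $|4\mathcal B|\le C|\mathcal B|$, with $C$ independent of $P$ and $\Psi$.

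Following [14], greedily choose a maximal set of centers $z\in\mathbb Z^L$ whose translates $z+\mathcal B$ are disjoint. By maximality, the sets $z+2\mathcal B$ cover $\mathbb Z^L$. Let $J_S$ be the first center with $\bar Y\in J_S+2\mathcal B$. Then $H(\bar Y|J_S)\lesssim f(S)$, which together with (16) proves the second claim.

Given $x_{S^c}$ and the rounded noise, $\bar Y$ lies in a known translate $z_0+\mathcal B$. Then $J_S+\mathcal B\subseteq z_0+4\mathcal B$, so disjointness leaves at most $C$ values for $J_S$. The rounded noise has bounded entropy, and the first claim follows. ∎

### B. Uplink

Fix $\mathbf d$ satisfying (1). The scheme has parameters $p_1,p_2,s,t\ge0$. Put

$$p=p_1+p_2,\quad y=r_3-p,\quad z_k=\min\{p_k,d_{k3}\},\quad w=s+t+z_1.$$

We require

$$p_k\le d_{3k},\quad s+t\le\underline d,\quad t\le\min\{\kappa p_1,p_1-z_1\},\quad s+r_3+\kappa p\le b,\tag{17}$$

$$z_1\ge\Delta-r_2,\quad z_2\ge\max\{\delta_u,\delta_d\},\quad s+p\ge\Delta,\tag{18}$$

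$$w+p_2+d_{23}-\delta_d\ge\Delta.\tag{19}$$

Such parameters are chosen in Section V-D.

*1) Confined streams:* Divide $[0,1]$ into three phases of lengths $\lambda_0=1-p/c$, $\lambda_1=p_1/c$ and $\lambda_2=p_2/c$. Each stream below has level 0 outside its phase.

| Phase | Messages | GDoF of the streams | Level |
|---|---|---|---|
| 0 | 12, 21 | $s,\ s$ | $(s+y)/\lambda_0$ |
| 0 | 31, 32 | $d_{31}-p_1,\ d_{32}-p_2$ | $y/\lambda_0$ |
| 1 | 12, 21 | $t,\ t$ | $c+t/\lambda_1$ |
| 1 | 13, 31 | $z_1,\ p_1$ | $c$ |
| 2 | 23, 32 | $z_2,\ p_2$ | $c$ |

By (17) and $r_3\le c$, we have $s+y\le b\lambda_0$, $y\le c\lambda_0$ and $t\le(b-c)\lambda_1$. So the levels are admissible. A phase of length zero carries nothing and is omitted.

*2) Spread streams:* What remains of each message of $U_1$ forms a stream of constant level $a$. What remains of each message of $U_2$ forms a stream of constant level $b$.

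*3) Dimensions at the relay:* Identify each message with its set of streams. Let $S_k$ consist of the messages not sent by $U_k$. The interfering messages for the three users are

$$I_1=\{23,32\},\qquad I_2=\{13,31\},\qquad I_3=\{12,21\}.$$

Let $I_0=I_2\cup I_3$. We claim that

$$f(S_k)-f(I_k)\ge q_k\quad(k=1,2,3),\tag{20}$$

$$f(I_0\cup\{32\})-f(I_0)\ge\delta_d,\qquad f(I_0\cup\{23\})-f(I_0)\ge\delta_d.\tag{21}$$

Let $\xi_c(S)$ be the excess of the confined streams of $S$. It is additive over the phases. Let $\rho'(S)$ be the total GDoF of $S$ without the spread streams of $U_1$. By considering which spread streams a subset $R$ contains, we get

$$\xi(S)\le\max\{\xi_c(S),\ \rho'(S)-b,\ \rho(S)-a\}.$$

The three terms are as follows.

| $S$ | $\xi_c(S)$ | $\rho'(S)-b$ | $\rho(S)-a$ |
|---|---|---|---|
| $S_1$ | $z_2$ | $\delta_u$ | $\delta_u+b-a$ |
| $S_2$ | $z_1$ | $w+r_3-b$ | $\Delta-r_2$ |
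| $S_3$ | $(s-y)^+$ | $w+r_2-b$ | $\Delta-r_3$ |
| $I_0\cup\{32\}$ | $w$ | $w+d_{21}+r_3-b$ | $\Delta-d_{23}$ |
| $I_0\cup\{23\}$ | $\xi_c(I_0)$ | $w+r_2+d_{31}-b$ | $\Delta-d_{32}$ |

In each of the first three rows, the first entry equals $\xi_c(I_k)$. It is also the largest entry in its row, by (17) and (18). For $S_2$ we use $s+t+r_3\le b$, and for $S_3$ we use

$$w+r_2-b\le s+p_1+\delta_u-r_3\le s-y.$$

Hence $\xi(S_k)\le\xi(I_k)$, which is (20).

For the last two rows, phases 0 and 1 give $\xi(I_0)\ge w+p_2-d_{32}$. We also have $d_{21}+r_3\le b$ and $\delta_d\le\min\{p_2,d_{23}\}$. Together with (19), these bound every entry of the fourth row by $\xi(I_0)+d_{32}-\delta_d$, and every entry of the fifth by $\xi(I_0)+d_{23}-\delta_d$. This proves (21).

### C. Downlink

In each frame the relay computes $J_k=J_{I_k}$ for $k=0,1,2,3$. Let $x^{(k)}$ denote the symbols sent by $U_k$, and $x^{[k]}$ the symbols intended for it. By Lemma 2 and (20), $I(x^{[k]};J_k|x^{(k)})\gtrsim q_k$. Thus

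$$H(x^{[k]}|J_k,x^{(k)})\approx0,\qquad k=1,2,3.\tag{22}$$

It remains to deliver $J_k$ to $U_k$. The index $J_0$ serves $U_2$ and $U_3$ at the same time.

*1) Descriptions for $U_3$ and $U_2$:* Let $k\in\{2,3\}$ and $\sigma=\max\{\delta_d,0\}$. By Lemma 2, both $J_0$ and $J_k$ have negligible entropy given $(x^{(k)},x^{[k]})$. With (22), this gives

$$H(J_0|J_k,x^{(k)})\approx0,\qquad H(J_0,J_k|x^{(k)})\lesssim q_k.$$

Lemma 2 and (21) give $I(x_{32};J_0|x_{23})\gtrsim\sigma$ and $I(x_{23};J_0|x_{32})\gtrsim\sigma$. Conditioning on further independent symbols cannot decrease these quantities. Hence $H(J_0|x^{(k)})\gtrsim\sigma$, and

$$H(J_k|J_0,x^{(k)})\lesssim q_k-\sigma.$$

By the Slepian–Wolf theorem [15], two i.i.d. discrete sources $J,J'$ of finite entropy can be recovered from side information $W$ and random bin indices of rates $R,R'$ whenever

$$R>H(J|J',W),\qquad R'>H(J'|J,W),\qquad R+R'>H(J,J'|W).$$

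Over a long block of frames, the relay therefore bins $J_0$ at rate $\sigma+\epsilon$ and $J_k$ at rate $q_k-\sigma+\epsilon$. For large $P$, we may take $\epsilon=O(1/L)$. Let $K_3$ be the pair of bin indices of $J_0$ and $J_3$, and let $K_2$ be the bin index of $J_2$. Then $U_3$ recovers $J_3$ from $K_3$, and $U_2$ recovers $J_2$ from $(K_3,K_2)$.

*2) Description for $U_1$:* Conditioned on the gains and coefficients, the relay concatenates three Shannon prefix codewords. The first describes $K_3$. The second describes $K_2$ given $K_3$. The third describes the block of $\bar Y$ given $(K_3,K_2)$. From the whole string, $U_1$ obtains $\bar Y$ and hence $J_1$.

Since $K_2$ and $K_3$ are functions of that block, the cumulative lengths are within three bits of the self-informations of $K_3$, of $(K_3,K_2)$, and of the block. With high probability, their normalized values are at most

$$q_3\le c,\qquad q_2+q_3-\sigma\le b,\qquad a,$$

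respectively, up to $O(\epsilon)$.

*3) Transmission:* Each user can simulate the downlink with $g_{ji}=1$ by scaling and adding noise. Gaussian superposition coding [16] thus delivers $c$ GDoF to all users, another $b-c$ to $U_1$ and $U_2$, and another $a-b$ to $U_1$. The relay sends the string over these layers in the next block. Lengthening the blocks by a factor $1+O(\epsilon)$ absorbs the overhead.

Finally, give each stream an independent random outer code with uniform symbols. Averaged over the codebooks, the symbols have the distribution assumed above. By (22), stream $\gamma$ can be decoded at GDoF $\rho_\gamma-O(1/L)$. By averaging, the codebooks, bins and coefficients can all be fixed. Using many blocks, and letting $P\to\infty$ and then $L\to\infty$, achieves $\mathbf d$.

### D. Choice of the parameters

Suppose that (17) and (18) hold. If $t+z_1=p_1$, then (19) follows from $s+p\ge\Delta$ and $\delta_d\le d_{23}$. Otherwise $z_1=d_{13}$. If in that case $s+t=\underline d$, then (19) follows from $\Delta\le\underline d+q_3$ and $\delta_d\le p_2$. So (19) needs checking only when

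$$t+z_1<p_1\quad\text{and}\quad s+t<\underline d.\tag{23}$$

*1) The case $b\ge2c$:* Assume (13), and choose

$$p_1=\max\{0,\Delta-r_2,\mu-d_{32}\},\quad p_2=\mu-p_1,\quad s=(\Delta-\mu)^+,\quad t=0.$$

Then $p_2=\min\{\mu,\ \mu-\Delta+r_2,\ d_{32}\}$, and the middle term is at least $d_{23}$. So $p_2\ge0$ and $z_2=\min\{\mu,d_{23},d_{32}\}$.

The last inequality of (17) is (13) if $s>0$, and follows from $\mu\le r_3\le c$ if $s=0$. The other parts of (17) and (18) follow from (2) and the definition of $\mu$.

If $z_1<p_1$, then $p_1>d_{13}\ge(\Delta-r_2)^+$, so $\mu>d_{32}$. By (2), this forces $\mu=\Delta-\underline d$, and hence $s=\underline d$. Thus (23) cannot occur.

*2) The case $b<2c$:* Assume (14) and (15), and choose

$$p_k=d_{3k},\quad s=\min\{\underline d,\ b-(1+\kappa)r_3\},\quad t=\min\{\underline d-s,\ \kappa p_1,\ p_1-z_1\}.$$

Then (17) holds, and (18) follows from (2) and (14). Under (23), we have $s=b-(1+\kappa)r_3$, $t=\kappa d_{31}$ and $z_1=d_{13}$. With these values, (19) is exactly (15).

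The inner bound therefore meets Theorem 1, and we have the main result.

**Theorem 2.** *For the restricted GYC of Section II with finite precision CSIT, the GDoF region $\mathcal D_0$ consists of the tuples $\mathbf d\ge0$ that satisfy (1) and (13) if $b\ge2c$, and of those that satisfy (1), (14) and (15) if $b<2c$.*

**Remark 1.** The sum-GDoF remains $2b$, attained at $d_{12}=d_{21}=b$. The need for alignment is therefore invisible in the sum-GDoF.

For the comparison with [5], we use the tuple $\mathbf d^\circ=(b-c,0,b-c,c,0,c)\in\mathcal D_\infty$. It has $\Delta=2b-a$ and $r_3=\mu=c$. By (1) and (2), these are the largest values of the three quantities on $\mathcal D_\infty$.

**Corollary 1.** *For the restricted GYC of Section II:*

1. *$\mathcal D_0=\mathcal D_\infty$ if and only if $b=c$ or $a\ge b+\max\{c,b-c\}$.*
2. *$\frac45\mathcal D_\infty\subseteq\mathcal D_0$. For $(a,b,c)=(2,2,1)$, the factor $\frac45$ cannot be increased.*
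3. *If $a=b>c$, then $\mathcal D_\beta\ne\mathcal D_\infty$ for every $\beta<b$.*

*Proof.* On $\mathcal D_\infty$, the left side of (13) or (14), whichever applies, exceeds the right side by at most $2b-a-c\le\kappa c$. The value $2b-a-c$ is attained at $\mathbf d^\circ$. So this constraint is redundant exactly when $a\ge2b-c$.

In (15), the left side exceeds the right side by at most

$$d_{12}+r_3+\kappa d_{32}-a\le\min\{\kappa c,\ b+c-a\}.$$

If $x=b+c-a>0$, then the tuple $(b-x,0,b-c,x,c-x,x)$ lies in $\mathcal D_\infty$, and its left side in (15) is $2b+\kappa x$. So (15) is redundant exactly when $\kappa=0$ or $a\ge b+c$. This proves part 1.

For part 2, expand the maximum defining $\mu$, and write each new constraint as a homogeneous linear form in $\mathbf d$ bounded by a constant $K$. It suffices to show that on $\mathcal D_\infty$ the form exceeds $K$ by at most $K/4$.

- For (14) and (15), it exceeds $K$ by at most $\kappa c\le b/2$, and $K\ge2b$.
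- For (13) with $\mu$ replaced by 0, it exceeds $K$ by at most $c\le b/2$, and $K\ge2b$.
- For the other forms of (13), it exceeds $K$ by at most $\kappa c$, and $K\ge(1+\kappa)^2c\ge4\kappa c$.

For $(a,b,c)=(2,2,1)$, (13) reads $r_1+r_2+2r_3\le4$, while the left side equals 5 at $\mathbf d^\circ$.

For part 3, inserting $\mathbf d^\circ$ in (12) would require $b\le\max\{\beta,c\}$. ∎

## VI. Conclusion

The GDoF region of the restricted GYC has been determined under finite precision CSIT, for gains that are independent over time and known to the relay and the decoders. In this model, the constant-gap region of Chaaban and Sezgin is out of reach for every code whenever $b>c$ and $a<b+\max\{c,b-c\}$. Exact channel knowledge enlarges the GDoF region by a factor of at most 5/4, and this factor is attained. The results do not cover adaptive encoders or unknown gains that stay constant over a block. For $0<\beta<\infty$, the exact region remains open.
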